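\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}

\title{A Sharp Connectivity Threshold for Closed-Trail Tomography\\ of Correlated Link Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monitor in a connected undirected network sends unicast probes along closed routes of its choice that repeat no link. The link delays have an arbitrary joint law with finite moments of order $q$, and no two probes see the same realization. We prove that, for every $q\ge2$, the cross moments of all sets of at most $q$ distinct links are identifiable if and only if the network is $(2q+1)$-edge-connected. In particular, the covariance matrix is identifiable exactly in $5$-edge-connected networks. This was known for means, where the threshold is three. The main step is a graph theoretic result: in a $(2q+1)$-edge-connected graph, no nonzero multilinear polynomial of degree at most $q$ vanishes on all closed trails through a given vertex. For fixed $q$, suitable routes can be found in polynomial time. With these routes and IID samples having finite moments of order $2q$, the stochastic Kaczmarz algorithm converges to the true moments from every initial point.
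\end{abstract}

\section{Introduction}

\subsection{Kaczmarz algorithm and moments}

The Kaczmarz algorithm \cite{Kaczmarz} solves a linear system by visiting its equations one at a time. Thoppe, Borkar and Manjunath \cite{TBM} gave a stochastic approximation version (SAK) for the model $Y=AX$, in which $X$ is a random vector of link delays and one coordinate of $Y$ is seen at each step. By raising the observations to a power, they also obtained linear systems for the higher moments and cross moments of $X$. Their scheme needs no multicast, no tree topology and no independence between links.

The SAK algorithm converges to the solution nearest to its initial point. Its limit is therefore reliable only if the initial guess is good or the measurements determine the moments. This raises the question that we answer here: \emph{in which networks do unicast probes determine the moments of arbitrarily correlated link delays?}

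\subsection{Network tomography}

For constant link metrics, or equivalently for means, identifiability is well understood. Gopalan and Ramasubramanian \cite{GR12} showed that one monitor, using closed routes that repeat no link, identifies all link metrics if and only if the network is $3$-edge-connected. They later determined the rank of the measurements in a general network \cite{GR14}. Ma et al.\ \cite{Ma} treated simple paths between several monitors. Work on delay distributions usually assumes independent links, and relies in addition on simultaneous observations \cite{LoPresti,Chen} or on a parametric family \cite{Thoppe}. Ghita et al.\ \cite{Ghita} allow correlation between binary congestion states within known groups of links. We know of no earlier topological criterion for second or higher moments under arbitrary dependence.

Related questions arise in graph theory. Jaeger \cite{Jaeger}, Lai \cite{Lai}, and Knappe and Pitz \cite{KP} ask when an even subgraph or a closed trail passes through prescribed edges, that is, when a given \emph{monomial} is nonzero on it. We need the analogous statement for all \emph{polynomials} of a given degree, whose terms may cancel. Polynomial costs on paths of acyclic digraphs are studied in \cite{Cela}.

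\subsection{Summary of results}

We use the probing model of \cite{GR12}: an undirected network, one monitor, and closed routes without repeated links, which we call tours. Let $q\ge2$. Theorem~\ref{thm:main} shows that in a $(2q+1)$-edge-connected graph a multilinear polynomial of degree at most $q$ is determined by its values on tours. Theorem~\ref{thm:moments} deduces that this connectivity is necessary and sufficient for identifying the cross moments of up to $q$ distinct links. The theorem of \cite{GR12} is the case $q=1$ of the same statement. Theorem~\ref{thm:alg} constructs the tours, in polynomial time for fixed $q$, and removes the dependence of the SAK algorithm on its initial guess.

For arbitrary even subgraphs the threshold $2q+1$ is an elementary fact from coding theory (Lemma~\ref{lem:parity}). The difficulty is that a probe must follow a \emph{connected} route through the monitor. We show that this requirement does not raise the threshold.

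\section{Model and problem description}

\subsection{Basic notation}

Graphs are finite and undirected, and may have loops and parallel edges. For a nonempty proper vertex set $U$, the \emph{cut} $\delta(U)$ is the set of edges with exactly one end in $U$. A graph is $k$-edge-connected if all its cuts have at least $k$ edges; this includes graphs with one vertex. The subgraph of $H$ induced on $U$ is $H_U$.

We identify a set of edges with its incidence vector $y$, and say that $e$ is \emph{on} if $y_e=1$. Addition of edge sets is modulo $2$, and to \emph{flip} $F$ is to replace $y$ by $y+F$. For a vertex set $T$ of even size, a \emph{$T$-join} is an edge set whose vertices of odd degree are exactly those of $T$. An \emph{even} subgraph is an $\emptyset$-join. Any choice of values outside a spanning tree extends uniquely to a $T$-join.

\subsection{Probes and identifiability}

The network is a connected graph $G=(V,E)$ with $N$ links and a monitor $r\in V$. A \emph{tour} is an even subgraph, possibly empty, all of whose edges lie in its component containing $r$. By Euler's theorem, tours are the edge sets of closed trails through $r$.

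The link delays form a random vector $X\in\mathbb{R}_+^E$ with finite moments of order $q$. A probe along the tour $a$ returns $\langle a,X\rangle$. Different probes see independent copies of $X$, so the data reveal only the law of each $\langle a,X\rangle$ separately. A moment of $X$ is \emph{identifiable} if it has the same value under any two laws of $X$ that give the same law to $\langle a,X\rangle$ for every tour $a$.

Throughout, $q\ge2$ and $k:=2q+1$.

\section{Preliminaries}

\subsection{Polynomials on edge sets}

Unless stated otherwise, polynomials are real and multilinear. Such a polynomial has a unique expansion
\[
p=\sum_S\hat p(S)\chi_S,\qquad \chi_S(y):=\prod_{e\in S}(1-2y_e).
\]
We call $S$ a \emph{term} of $p$ if $\hat p(S)\ne0$. The \emph{degree of $p$ in} an edge set $W$ is the largest value of $|S\cap W|$ over its terms.

\begin{lemma}\label{lem:flip}
Let $F_1,\dots,F_\varphi$ be disjoint edge sets, and put $F_I:=\bigcup_{i\in I}F_i$. Then
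\begin{equation}\label{eq:diff}
\sum_{I\subseteq\{1,\dots,\varphi\}}(-1)^{|I|}p(y+F_I)
=2^\varphi\sum_{S:\ |S\cap F_i|\text{ odd for all }i}\hat p(S)\chi_S(y).
\end{equation}
Suppose that $p$ has degree at most $D$ in $W$, and that the $F_i$ and further sets $P_g$ are pairwise disjoint subsets of $W$. Put $y(u):=y+\sum_gu_gP_g$. If $p(y(u)+F_I)=0$ for all $u$ and all $I\ne\emptyset$, then $u\mapsto p(y(u))$ has degree at most $D-\varphi$, and is zero if $\varphi>D$.
\end{lemma}

\begin{proof}
For $p=\chi_S$ the left side of \eqref{eq:diff} is $\chi_S(y)\prod_i(1-(-1)^{|S\cap F_i|})$. This proves \eqref{eq:diff}. Under the further hypotheses, the left side at $y(u)$ equals $p(y(u))$, and each term on the right meets at most $D-\varphi$ of the sets $P_g$.
\end{proof}

The next lemma is the usual relation between dual distance and orthogonal arrays \cite{MS}.

\begin{lemma}\label{lem:parity}
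In a $(2D+1)$-edge-connected graph, a nonzero polynomial of degree at most $D$ is nonzero at some $T$-join, for every $T$ of even size.
\end{lemma}

\begin{proof}
If $S\ne S'$ are terms, then $S+S'$ is too small to be a cut, so it meets some cycle in an odd number of edges. Flipping that cycle shows that $\chi_S\chi_{S'}$ has mean zero over the $T$-joins. Hence $p^2$ has mean $\sum_S\hat p(S)^2>0$.
\end{proof}

\subsection{Edge connectivity}

We use two classical theorems.

\begin{theorem}[Tutte \cite{Tutte}, Nash-Williams \cite{NW}]\label{thm:trees}
A graph has $\ell$ edge-disjoint spanning trees if and only if, for every $t$, every partition of its vertices into $t$ parts is crossed by at least $\ell(t-1)$ edges.
\end{theorem}

\begin{theorem}[Mader \cite{Mader}; see also \cite{Frank}]\label{thm:mader}
Let $v$ be a loopless vertex of even degree in a $2$-edge-connected graph. Its edges can be paired so that deleting $v$, and replacing each pair $xv,vw$ by an edge $xw$, preserves the maximum number of edge-disjoint paths between any two other vertices.
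\end{theorem}

This operation is called \emph{splitting off} $v$. In a $k$-edge-connected graph, we call $U$ and $\delta(U)$ \emph{tight} if $|\delta(U)|=k$. The following facts are standard.

\begin{lemma}\label{lem:tight}
Let $H$ be $k$-edge-connected and let $r$ be a vertex.
\begin{enumerate}
\item[(a)] If $U$ is tight, then $H_U$ is $(q+1)$-edge-connected and has $q$ edge-disjoint spanning trees.
\item[(b)] Two distinct tight cuts share at most $q$ edges.
\item[(c)] Two tight sets avoiding $r$ are nested or disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
A partition of $U$ into $t$ parts is crossed by at least $(kt-k)/2$ edges of $H_U$. This gives (a). The sum of two distinct cuts is a cut, so it has at least $k$ edges. This gives (b). If $U,U'$ violate (c), then $2k$ bounds both $|\delta(U\cap U')|+|\delta(U\cup U')|$ and $|\delta(U\setminus U')|+|\delta(U'\setminus U)|$ from above. So $U\cap U'$ and $U\setminus U'$ are tight. This makes $|\delta(U)|$ even, whereas $k$ is odd.
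\end{proof}

\section{The connectivity threshold}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $q\ge2$, let $G$ be $(2q+1)$-edge-connected, and let $r$ be any vertex. Every nonzero multilinear polynomial of degree at most $q$ in the edge variables is nonzero at some tour.
\end{theorem}

The proof shrinks the graph while preserving its connectivity. If the polynomial vanishes on the smaller graph, we commit the tour to a short detour, recorded as a \emph{chord}, and gain one unit of degree in return. Once two units have been gained, there are enough disjoint spanning trees to finish directly.

\subsection{Instances with chords}

An \emph{instance} consists of the following data.
\begin{itemize}
\item A $k$-edge-connected graph $H$ with a vertex $r$.
\item A set of $j\ge0$ extra edges, called \emph{chords}. Each end of a chord is attached to a vertex or to an edge of $H$. An edge carries at most one chord end. If it carries one, it is \emph{marked}, and its two ends are labelled $0$ and $1$.
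\item A polynomial $p\ne0$ in the edges of $H$, of degree at most $q$, and of degree at most $q-j$ in the unmarked edges.
\end{itemize}
For $y\in\{0,1\}^{E(H)}$, let $H(y)$ be the graph on $V(H)$ formed by the unmarked edges that are on and by all the chords. A chord end attached to an edge $a$ is placed at the end of $a$ labelled $y_a$; we say that $a$ \emph{selects} this vertex. Flipping an edge has the same effect on the parities of the degrees in $H(y)$ whether or not the edge is marked. A \emph{solution} is a $y$ such that $H(y)$ is a tour and $p(y)\ne0$.

\begin{proposition}\label{prop}
Every instance has a solution.
\end{proposition}

Theorem~\ref{thm:main} is the case $j=0$.

\subsection{Two or more chords}

The next proof uses one spanning tree for connectivity and another for parity, as in \cite{Jaeger}.

\begin{lemma}\label{lem:pack}
Let $H$ be $k$-edge-connected, $2\le j\le q$, and $M$ a set of at most $2j$ edges. Let $p\ne0$ be a polynomial of degree at most $q-j$ in the edges outside $M$, and $S$ a term of largest size. Exclude the case in which $|M|=2j$, $|S|=q-j$ and $M\cup S$ lies in a tight cut. Then, for every $T$ of even size, $p$ is nonzero at some connected spanning $T$-join of $H-M$. If $p$ does not depend on a given edge $g\notin M$, the $T$-join can be chosen to contain $g$.
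\end{lemma}

\begin{proof}
Put $d:=q-j$, so that $|M\cup S|\le2q-d$. Every cut of $H-M-S$ has at least $d+2$ edges, because of the exclusion. A partition into $t\ge3$ parts is crossed by at least
\[
\lceil kt/2\rceil-(2q-d)\ge q(t-2)+d+2\ge(d+2)(t-1)
\]
of its edges. Write $S=\{e_1,\dots,e_s\}$. By Theorem~\ref{thm:trees}, $H-M-S$ has edge-disjoint spanning trees $\cT_0,\dots,\cT_{s+1}$. If one of them contains $g$, let it be $\cT_0$.

Let $C_i$ be the cycle in $\cT_i+e_i$, for $1\le i\le s$, and apply \eqref{eq:diff} to these cycles. A term that meets all of them lies in their union, and $S$ is one of the terms on the right. So the right side is a nonzero polynomial in the edges of $\bigcup C_i$. Give these edges values at which it is nonzero. Turn on all other edges of $H-M$ outside $\cT_{s+1}$, and complete to a $T$-join $y$ using $\cT_{s+1}$. By \eqref{eq:diff}, $p$ is nonzero at a point obtained from $y$ by flipping some of the $C_i$. This point is a $T$-join containing $\cT_0$ and $g$.
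\end{proof}

In the excluded case a tour may have to avoid part of the graph.

\begin{lemma}\label{lem:two}
Every instance with $j\ge2$ chords has a solution.
\end{lemma}

\begin{proof}
Suppose not. Let $M$ be the set of marked edges and $d:=q-j$. Write $p(m,y)$ and $H(m,y)$, where $m$ gives the values on $M$ and $y$ the others. Call $y$ \emph{full} for $m$ if $H(m,y)$ is even, connected and spanning. Then $p(m,y)=0$. A connected spanning $T$-join of $H-M$ is full if $T$ is the set of vertices at which an odd number of chord ends are placed. So Lemma~\ref{lem:pack} forces $|M|=2j$.

Let $\cK$ be the set of tight cuts containing $M$. For $K\in\cK$, let $U_K$ be its side that avoids $r$. The set $B_K:=K\setminus M$ has $2d+1$ edges. Put
\[
I_K:=4^{-d}\sum_{A\subseteq B_K,\ |A|\le d}\chi_A .
\]
If $|y\cap B_K|$ is even, then $\chi_A(y)=\chi_{B_K\setminus A}(y)$. In that case $I_K(y)$ is $1$ if $y\cap B_K=\emptyset$, and $0$ otherwise.

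Fix a $d$-subset $A_K\subseteq B_K$. By Lemma~\ref{lem:tight}(b), it is a term of $I_{K'}$ only for $K'=K$. Let $c_K(m)$ be $4^d$ times the coefficient of $\chi_{A_K}$ in $p(m,\cdot)$. This is a polynomial in $m$ of degree at most $j$. Let $\cK(m)$ consist of the cuts in $\cK$ that no chord crosses when its ends are placed according to $m$. We claim that
\begin{equation}\label{eq:structure}
p(m,\cdot)=\sum_{K\in\cK(m)}c_K(m)\,I_K .
\end{equation}

Let $\rho$ be the left side minus the right side. It has degree at most $d$ and vanishes at every full $y$. Suppose that $\rho\ne0$. By Lemma~\ref{lem:pack}, it has a term $S\subseteq B_K$ of size $d$, for some $K\in\cK$. Choose a partition $B_K=S\cup S'\cup\{b\}$.

If $K\in\cK(m)$, we can choose $S$ and $S'$ so that $\hat\rho(S)\ne0=\hat\rho(S')$. Indeed, $\hat\rho(A_K)=0$, and the graph joining disjoint $d$-subsets of $B_K$ is connected, since two subsets differing by one exchange have a common neighbour.

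By Lemma~\ref{lem:tight}(a), each side of $K$ has $d+2\le q$ edge-disjoint spanning trees, which we number $0,\dots,d+1$. For $1\le i\le d$, let $C_i$ be the cycle formed by the $i$th edges of $S$ and $S'$ and paths in the two trees numbered $i$. As before, the right side of \eqref{eq:diff} for $\rho$ and these cycles is a polynomial $\Delta$ in the edges of $\bigcup C_i$, with $S$ as a term. There are two cases.
\begin{itemize}
\item A chord crosses $K$. Choose values on $\bigcup C_i$ with $\Delta\ne0$. Then choose $y_b$ so that an even number of edges of $H(m,y)$ cross $K$.
\item No chord crosses $K$. Choose values on $\bigcup C_i$ with $\Delta\ne0$ and $|y\cap(S\cup S')|$ odd. They exist because $S$ is a term of $(1-\chi_{S\cup S'})\Delta$. Then put $y_b=1$.
\end{itemize}
Turn on all remaining edges outside the two trees numbered $d+1$, and use those trees to make $H(m,y)$ even. Now $y$ is full, and remains so when any of the $C_i$ are flipped. By \eqref{eq:diff}, $\rho$ is nonzero at one of these points. This contradiction proves \eqref{eq:structure}.

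Since $p\ne0$, some $c_K$ is not identically zero. Choose such a $K$ with $|U_K|$ least. Encode $m$ by signs $\sigma_a$, $a\in M$, where $\sigma_a=1$ if $a$ selects its end outside $U_K$. By \eqref{eq:structure}, $c_K(m)=0$ whenever a chord crosses $K$. So $c_K=\sigma_a\sigma_{a'}c_K$ for the two marked edges $a,a'$ of each chord. The terms of $c_K$ are therefore closed under adding any of these $j$ pairs. As $c_K$ has degree at most $j$, each term contains exactly one edge of each pair. Hence $|c_K|$ is a nonzero constant on the set where $\sigma_a=\sigma_{a'}$ for all pairs. In particular $c_K(m^*)\ne0$, where $m^*$ places all chord ends outside $U_K$.

Using two disjoint spanning trees of the side containing $r$, choose $y$ within that side so that $H(m^*,y)$ is a tour visiting all its vertices. Then $I_K(y)=1$. Let $K'\in\cK(m^*)$ be any other cut with $c_{K'}(m^*)\ne0$. By the choice of $K$, the set $U_{K'}$ has a vertex outside $U_K$. So the tour crosses $K'$, and $I_{K'}(y)=0$. Now \eqref{eq:structure} gives $p(m^*,y)=c_K(m^*)\ne0$, and we have a solution after all.
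\end{proof}

\subsection{At most one chord}

\begin{proof}[Proof of Proposition~\ref{prop}]
We use induction on $|E(H)|$. The case of no edges is trivial. By Lemma~\ref{lem:two}, we may assume that the number of chords is $j_0\le1$. Put $D:=q-j_0$.

\medskip\noindent\emph{Step 1: edges that can be deleted.}
A marked loop can be deleted after fixing its variable so that $p$ stays nonzero, and attaching the chord end to its vertex. Next let $e$ be an unmarked edge in no tight cut, so that $H-e$ is $k$-edge-connected. If $p$ stays nonzero when $y_e=0$, delete $e$. Otherwise $p=y_ep'$, and we use $p'$ on $H-e$, with a new chord attached to the ends of $e$. In each case a solution of the smaller instance gives one of the original. So we may assume that $H$ has no loops and that every unmarked edge lies in a tight cut.

\medskip\noindent\emph{Step 2: a smaller graph.}
This step follows Mader's reduction for odd edge connectivity \cite{Mader}, with some care over the marked edges. For an edge $e=zz'$, let $Z$ be the set of its ends that have degree $k$ and differ from $r$. We choose an unmarked $e$ such that
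\begin{enumerate}
\item[(i)] every tight cut containing $e$ is $\delta(\{v\})$ for some $v\in Z$;
\item[(ii)] if $|Z|=2$, no edge joining $z$ and $z'$ is marked.
\end{enumerate}
Note that if $|Z|=2$, at most $q$ edges join $z$ and $z'$, because $|\delta(Z)|\ge k$.

If all tight sets avoiding $r$ are singletons, any unmarked edge at $r$ will do. Otherwise let $U$ be minimal among the tight sets that avoid $r$ and have at least two vertices. By Lemma~\ref{lem:tight}(c), every edge of $H_U$ satisfies (i). If some parallel class of $H_U$ has no marked edge, take $e$ in it. If not, $H_U$ has at most two parallel classes, so each is a cut of $H_U$. By Lemma~\ref{lem:tight}(a), such a class has at least $q+1\ge3$ edges. It contains an unmarked $e$, and $|Z|\ne2$ for this $e$.

By Step 1 and (i), $Z\ne\emptyset$; say $z\in Z$. Put $R:=V(H)\setminus Z$. A \emph{leg} is an edge other than $e$ between $Z$ and $R$. A \emph{rung} is an edge with both ends in $Z$. Each vertex of $Z$ has at least $q+1$ legs.

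The graph $H-e$ is $2q$-edge-connected, and the vertices of $Z$ have degree $2q$ in it. By (i), any two vertices of $R$ are joined in it by $k$ edge-disjoint paths. Using Theorem~\ref{thm:mader}, split off $z$, and then $z'$ if $z'\in Z$. The first splitting creates no loop at such a $z'$, since $z'$ keeps $2q$ edge-disjoint paths to $r$. We obtain a $k$-edge-connected graph $H'$ on $R$ with fewer edges than $H$.

Each edge $g$ of $H'$ comes from a trail in $H-e$ with ends in $R$. Up to reversal, its sequence of inner vertices is empty, $(z)$, $(z')$, $(z,z')$ or $(z,z',z)$. In the last case discard its two rungs. Call the resulting trail $P_g$ a \emph{strand}; we identify it with $g$. A strand is \emph{short} if it has one inner vertex and \emph{long} if it has two.

The strands are edge-disjoint. Let $O$ be the set of edges on no strand. If $|Z|=1$, then $O=\{e\}$. If $|Z|=2$, then $O$ consists of an odd number of rungs. In that case there are at most $q-1$ long strands, so each of $z,z'$ lies on a short strand.

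Suppose that a chord end is attached to a vertex $v\in Z$. Attach it instead to an unmarked leg $a$ at $v$, with $v$ labelled $0$, and keep $p$. A solution of the new instance solves the old one: if $y_a=1$, the new chord stands for the old chord followed by $a$. So we may assume that no chord end is attached to a vertex of $Z$. Every marked edge that meets $Z$ is a leg.

\medskip\noindent\emph{Step 3: defects and moves.}
Call $y$ \emph{balanced} if the vertices of $Z$ have even degree in $H(y)$. An edge \emph{feeds} its end $v$ if it is unmarked and on, or marked and selects $v$. A strand has a \emph{defect} at an inner vertex $v$ if exactly one of its two edges at $v$ feeds $v$. If $z'\notin Z$ and $e$ is on, we count one more defect at $z'$, belonging to no strand.

For balanced $y$, the numbers of defects at $z$ and at $z'$ both have the parity of $|y\cap O|$. So the total number $n$ of defects is even. The \emph{weight} of $y$ is $(n,|y\cap O|)$, ordered lexicographically. Flipping a whole strand preserves balance, defects and weight. A strand is \emph{plain} if it has no marked edge and no defect. Its edges are then all on or all off.

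We now describe flips that lower the weight of a balanced $y$ and leave certain \emph{frozen} legs unchanged. The marked legs are always frozen. In Step 5, one leg of a strand with no marked edge may be frozen too.

Cut each strand that has defects into pieces at its defects. Discard the end pieces that contain frozen legs. If there are none, discard one end piece. The remaining pieces are \emph{handles}. A defect belonging to no strand is given an empty handle at $z'$. The number $h$ of handles is $n-1$ if some strand has two marked edges and a defect, and $n$ otherwise.

A handle has one of three types: it leads from $z$ to $R$, it leads from $z'$ to $R$, or it is a rung. Form disjoint edge sets, called \emph{moves}, as follows.
\begin{itemize}
\item If $|y\cap O|\ge2$, two edges of $y\cap O$ form a move. In this case let $o$ be a third edge of $O$. If $|y\cap O|=1$, let $o$ be that edge. If $y\cap O=\emptyset$, let $o=e$.
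\item Pair handles of equal type as far as possible. Each pair forms a move.
\item If a rung handle is left over, it forms a move with $o$. Otherwise, if two handles are left over, they form a move with $o$.
\end{itemize}
The number $\varphi$ of moves satisfies
\begin{equation}\label{eq:phi}
\varphi\ge\lfloor h/2\rfloor,\qquad\text{and}\qquad \varphi\ge\lfloor h/2\rfloor+1\ \text{ if }|y\cap O|\ge2 .
\end{equation}
Moves consist of unmarked, unfrozen edges outside the plain strands, and flipping them preserves balance. Flipping a nonempty set of handles of a strand removes some of its defects and creates none, because a discarded piece stays fixed. Hence \emph{flipping any nonempty set of moves lowers the weight.} This remains true after any whole strands have been flipped.

Call $y$ \emph{clean} if it is balanced, $|y\cap O|\le1$, and on each strand the pair (number of marked edges, number of defects) is $(0,0)$, $(1,0)$, $(0,1)$ or $(2,1)$.

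\medskip\noindent\emph{Step 4: $p$ is nonzero at a clean point.}
Take such a point of least weight. Let $y(u)$, for $u\in\{0,1\}^{E(H')}$, be the points obtained from it by flipping strands. We choose the coordinates so that a plain strand $g$ is on when $u_g=1$. Put $p'(u):=p(y(u))$. Then $p'\ne0$ and $p'$ has degree at most $q$.

Flipping moves takes each $y(u)$ to clean points of smaller weight, where $p$ vanishes. Apply Lemma~\ref{lem:flip} with $W$ the set of unmarked edges, for each choice of values on the strands that are not plain. It shows that $p'$ has degree at most $q-j_0-\varphi$ in the plain strands. There are no rung handles here. So $\varphi=n/2-1$ if there is a strand of kind $(2,1)$, and $\varphi=n/2$ otherwise.

In $H(y(u))$, each strand $g$ that is not plain gives a trail, possibly of length zero, starting at one end of $g$. Changing $u_g$ changes that end. For kind $(1,0)$ the trail leads to the end of the chord. For kind $(0,1)$ it leads to the defect. For kind $(2,1)$ exactly one of the two marked legs selects its end in $R$, and the trail runs from there along the chord, and possibly a rung, to the defect. A defect belonging to no strand is given the trail of length zero at $z'$.

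Join the trails that end at defects in pairs, at $z$ and at $z'$. If an edge of $O$ is on, use it to join one trail at $z$ to one at $z'$. Extend the old chord by the trails of kind $(1,0)$. This gives $j_0+\varphi$ trails with ends in $R$, and the pairing does not depend on $u$. Make them the chords of an instance on $H'$, with polynomial $p'$, whose marked edges are the strands that are not plain.

By induction this instance has a solution $u$. The graph $H(y(u))$ arises from $H'(u)$ by replacing edges with edge-disjoint trails that have the same ends. So $y(u)$ is a solution.

\medskip\noindent\emph{Step 5: $p$ vanishes at all clean points.}
Suppose first that there is a chord and that $p$ vanishes unless both its ends are placed in $Z$. Then both ends are attached to legs. So $p$ is the indicator of one pair of values on these legs, times a polynomial of degree at most $q-2$ in the other edges. Lemma~\ref{lem:pack}, applied to $H$ with $j=2$ and $M$ these two legs, gives a solution.

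Otherwise fix the values on the marked edges so that $p$ stays nonzero and the chord, if there is one, has an end in $R$. The unmarked edges form a $(2D+1)$-edge-connected graph. By Lemma~\ref{lem:parity}, $p$ is nonzero at some balanced point $y^0$ with these values.

We must prevent rungs from forming a component of their own. Suppose that there are at least two rungs and no chord end lies in $Z$. There are at least $2D+2\ge4$ unmarked legs, and at most two of them lie on strands with a marked edge. Arrange $2D+2$ unmarked legs in pairs so that at most one pair is \emph{mixed}, that is, has legs at different vertices of $Z$. If the two exceptional legs are partners, exchange partners with another pair, chosen mixed if possible. Now at most two pairs are mixed; add a separate rung to each of them.

We have $D+1$ disjoint sets of unmarked edges whose flips preserve balance. Each contains a leg of a strand with no marked edge. For these sets the right side of \eqref{eq:diff} is zero, so $p$ is nonzero at a second point obtained from $y^0$ by flipping some of them. In one of the two points, a leg of a strand with no marked edge is on. Call this leg the \emph{anchor}, fix its value at $1$, and freeze it. If there are fewer than two rungs, or a chord end lies in $Z$, we use no anchor.

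For every balanced $y$ with the fixed values,
\begin{equation}\label{eq:anchored}
\text{each edge of $H(y)$ lies in a component that meets $R$.}
\end{equation}
Indeed, a component inside $Z$ contains no chord end, since the chord has an end in $R$. If it has an edge, it therefore contains $z$, $z'$ and at least two rungs. But then there is an anchor, which joins it to $R$.

Among the balanced points with the fixed values at which $p\ne0$, let $y$ have least weight. Let $M$ be its set of strands that are not plain, and put $j:=j_0+\varphi$. Obtain $p'$ from $p$ by letting the plain strands vary, except that of the anchor, and keeping all other values as in $y$. Then $p'\ne0$, and $p'$ has degree at most $q-j$ by Lemma~\ref{lem:flip}. We claim that
\begin{equation}\label{eq:count}
|M|\le2j-1 .
\end{equation}

Suppose that no strand has two marked edges. Then $|M|\le2j_0+n\le2j$ by \eqref{eq:phi}. As $y$ is not clean, either some strand has at least two marked edges and defects in total, or $|y\cap O|\ge2$. So one of the two inequalities is strict.

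Suppose instead that a strand has two marked edges and $t$ defects. Then $|M|\le1+n-t$. By \eqref{eq:phi}, $2j\ge n+2$ if $t=0$, and $2j\ge n$ otherwise. This settles $t=0$ and $t=2$. If $t=1$, then another strand has two defects or $|y\cap O|\ge2$, because $y$ is not clean. Again one inequality is strict. This proves \eqref{eq:count}, and in particular $j\ge1$.

If $j\ge2$, let $T\subseteq R$ be the set of vertices of odd degree in $H(y)$ after the plain strands are turned off. Apply Lemma~\ref{lem:pack} to $H'$, $M$ and $p'$, prescribing the strand of the anchor if it is plain. Turning on the strands of the resulting $T$-join makes all degrees even and connects $R$. By \eqref{eq:anchored}, we have a solution.

It remains to treat $j=1$, where $|M|\le1$. There are three cases.

\begin{enumerate}
\item[(a)] $j_0=1$ and $\varphi=0$. Here $|y\cap O|\le1$. Some strand $g$ has two marked edges, since otherwise $n=0$ and $y$ is clean. Thus $M=\{g\}$. One defect on $g$ would make $y$ clean, and two would give a rung handle and hence a move. So there are no defects, $O$ is off, and both marked legs select their ends in $R$. The chord therefore joins the ends of $g$. Let $p''$ be obtained from $p$ by letting all the plain strands vary. It is nonzero, of degree at most $q-1$. By induction, $u_gp''(u)$ is nonzero at a tour of $H'$. This tour contains $g$. Replacing $g$ by the chord, and its other edges by their strands, gives a solution.

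\item[(b)] $j_0=0$, $\varphi=1$ and $n=0$. A positive even number of rungs in $O$ are on, so there is an anchor. Its strand $g$ is plain. By induction, $u_gp'(u)$ is nonzero at a tour of $H'$, which contains $g$. Its strands, together with $y\cap O$, form a solution.

\item[(c)] $j_0=0$, $\varphi=1$ and $n=2$. Here $|y\cap O|\le1$. As $y$ is not clean, both defects lie on one long strand $g$. Choose short strands $g_1$ through $z$ and $g_2$ through $z'$. Let $F_1$ consist of the leg of $g$ at $z$ and a leg of $g_1$. Let $F_2$ consist of the leg of $g$ at $z'$ and a leg of $g_2$. The points $y+F_1$, $y+F_2$ and $y+F_1+F_2$ are clean, and stay clean when strands are flipped. Let all strands vary except $g$, $g_1$, $g_2$ and that of the anchor. By Lemma~\ref{lem:flip}, this gives a nonzero polynomial of degree at most $q-2$. We conclude as in the case $j\ge2$, applying Lemma~\ref{lem:pack} with $j=2$ and $M=\{g,g_1,g_2\}$.
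\end{enumerate}
This completes the induction.
\end{proof}

\section{Moments and the SAK algorithm}

For $a\in\{0,1\}^E$ and $1\le s\le q$, the multinomial theorem gives
\begin{equation}\label{eq:mom}
\E\langle a,X\rangle^s=\sum_{1\le|S|\le q}\mu_s(S)\prod_{e\in S}a_e,
\qquad
\mu_s(S):=\sum_{|\alpha|=s,\ \mathrm{supp}\,\alpha=S}\frac{s!}{\alpha!}\,\E X^\alpha ,
\end{equation}
in multi-index notation. Thus $\mu_s$ holds everything that the $s$th moments of sums of link delays can reveal, even if arbitrary sets of links could be probed. It includes $\mu_s(\{e\})=\E X_e^s$, and $\mu_s(S)=s!\,\E\prod_{e\in S}X_e$ for $|S|=s$.

\begin{theorem}\label{thm:moments}
Let $q\ge2$. For a connected network probed by tours from one monitor, the following are equivalent.
\begin{enumerate}
\item[(i)] The network is $(2q+1)$-edge-connected.
\item[(ii)] All $\mu_s(S)$ with $s\le q$ are identifiable.
\item[(iii)] All $\E\prod_{e\in S}X_e$ with $|S|\le q$ are identifiable.
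\end{enumerate}
The covariance matrix is identifiable if the network is $5$-edge-connected. Otherwise, some link variance is not identifiable. The negative statements hold even among laws with densities on $[1,2]^E$.
\end{theorem}

\begin{proof}
Assume (i), and take two laws that agree on all tours. The difference of their polynomials \eqref{eq:mom} vanishes on all tours, so it is zero by Theorem~\ref{thm:main}. This gives (ii), and (ii) implies (iii). For $q=2$ it gives the covariance matrix.

For the converse we use the classical construction of functions invisible from finitely many directions \cite{SSW}. Let $w$ be a homogeneous polynomial of degree $s\ge1$, not necessarily multilinear, that vanishes on all tours. Let $\psi$ be smooth, with integral one and support inside $(1,2)^E$. For small $\varepsilon>0$, both $1\pm\varepsilon\,w(\partial)\psi$ are probability densities on $[1,2]^E$. The Fourier transform of $w(\partial)\psi$ is a constant multiple of $w\hat\psi$, so it vanishes on the line through each tour. The two laws therefore agree on all tours. Integration by parts shows that their moments of order less than $s$ agree. For $|\alpha|=s$, their moments $\E X^\alpha$ differ exactly when the monomial $y^\alpha$ occurs in $w$.

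Now let $K$ be a cut with $|K|\le2q$, and let $A\subseteq K$ have size $s=\lceil|K|/2\rceil$. The polynomial $\chi_A-\chi_{K\setminus A}$ vanishes on all even subgraphs. It has degree $s$, has no constant term, and contains the monomial $\prod_{e\in A}y_e$. Raise one variable in each shorter monomial to a power, to get a homogeneous $w$ of degree $s$ with the same values on $\{0,1\}^E$. This shows that (iii) fails. If $|K|\le4$, we can instead make $w$ homogeneous of degree two. It then contains $y_e^2$ for each $e\in K$, so the variance of $X_e$ is not identifiable.
\end{proof}

Put $n_q:=\sum_{s=1}^q\binom Ns$. For tours $a_1,\dots,a_{n_q}$, let $B$ be the square matrix with rows $b_i:=\bigl(\prod_{e\in S}a_{i,e}\bigr)_{1\le|S|\le q}$. Suppose that probe $t$ follows the tour with index $i_t$ and returns $Y_t=\langle a_{i_t},X^{(t)}\rangle$. The SAK algorithm for \eqref{eq:mom} is
\begin{equation}\label{eq:sak}
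x_t=x_{t-1}+\eta_t\bigl[Y_t^s-\langle b_{i_t},x_{t-1}\rangle\bigr]\frac{b_{i_t}}{\|b_{i_t}\|^2}.
\end{equation}

\begin{theorem}\label{thm:alg}
Fix $q\ge2$. In a $(2q+1)$-edge-connected network, one can find in polynomial time $n_q$ tours for which $B$ is nonsingular. Let $s\le q$ and $\E\|X\|^{2s}<\infty$. Let the $X^{(t)}$ be IID copies of $X$, and let the $i_t$ be IID, independent of them, and take every value with positive probability. If $\eta_t>0$, $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then \eqref{eq:sak} converges almost surely to $\mu_s$ from every $x_0$.
\end{theorem}

\begin{proof}
Given a nonzero rational polynomial $p$ of degree at most $q$, Section~\ref{sec:main} finds a tour with $p\ne0$ in polynomial time. To see this, note that there are at most $N$ successive reductions, that each polynomial has at most $(N+1)^q$ terms, and that coefficients are only added, negated or halved. A reduction computes minimum cuts and tries a bounded number of pairings. It then runs through the $2^{O(q)}$ values on the marked edges and the edges at $Z$, testing whether the restricted polynomial is zero. Lemma~\ref{lem:pack} needs a tree packing, and a point where a given polynomial is nonzero, which is found by fixing one variable at a time. In Lemma~\ref{lem:two} we list the tight cuts and compute $\rho$ for each of the at most $4^q$ values of $m$. If some $\rho\ne0$, the proof constructs a full point with $p=\rho\ne0$. Otherwise its last paragraph constructs a solution.

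As long as the rows chosen so far have rank less than $n_q$, Gaussian elimination gives a nonzero $p$, without constant term, that vanishes on the chosen tours. Adding a tour with $p\ne0$ increases the rank. This constructs $B$.

Under the stated sampling and stepsize conditions, Theorem~2 of \cite{TBM} says the following. For a matrix $A$ with independent rows of unit norm and a random vector $\tilde X$ of finite variance, the SAK iterates converge almost surely to the solution of $Ax=A\,\E\tilde X$ nearest to $x_0$. Apply this to $B$ with normalized rows and $\tilde X:=B^{-1}(\langle a_i,X\rangle^s)_i$. (The convention in \cite{TBM} that there are more columns than rows is met by appending a zero column.) By \eqref{eq:mom}, $\E\tilde X=\mu_s$, and this is the only solution.
\end{proof}

For $q=2$ we use $N(N+1)/2$ tours. No smaller family identifies the covariance matrix, since some nonzero quadratic form $w$ would vanish on it.

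\section{Extensions}

\begin{enumerate}
\item \emph{Routes must be allowed to revisit nodes.} Suppose that there are any number of monitors, but probes follow only simple paths between them or simple cycles through them. Let $v$ be a node that is not a monitor, and let $e\in\delta(\{v\})$. The form
\[
w(y)=y_e\Bigl(\sum_{f\in\delta(\{v\}),\,f\ne e}y_f-y_e\Bigr)
\]
vanishes on all these routes. By the proof of Theorem~\ref{thm:moments}, the variance of $X_e$ is not identifiable, whatever the topology. The condition in \cite[Section~5]{TBM}, that the links in a moment lie on a common path, thus makes the moment appear in the equations but does not determine it.

\item \emph{Several monitors.} Suppose that a probe can be handed from any monitor to any other with a known delay. Then the monitors can be contracted to one vertex. The condition in Theorem~\ref{thm:moments} becomes: at least $2q+1$ links leave every nonempty set of nodes that contains no monitor.

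\item \emph{Measurement noise.} Suppose that each observation has an added IID error $\xi$, independent of everything else, with known moments up to order $s$ and a finite moment of order $2s$. Let $Q_s$ be the monic polynomial in one variable with $\E Q_s(x+\xi)=x^s$. Theorem~\ref{thm:alg} holds with $Q_s(Y_t)$ in place of $Y_t^s$. In its proof take $\tilde X:=B^{-1}(Q_s(\langle a_i,X\rangle+\xi))_i$.

\item \emph{Number of probes.} We have not bounded the condition number of $B$ at the threshold. A little more connectivity gives an explicit estimator. Let $|S|=s$ and let $G$ be $(2s+4)$-edge-connected. By Theorem~\ref{thm:trees}, $G-S$ has $s+2$ disjoint spanning trees. Build a tour $y$ as in Lemma~\ref{lem:pack}, with $T=M=\emptyset$ and independent uniform values on $\bigcup C_i$. Let $|S'|\le s$. If $S'$ meets some $C_i$ evenly, flipping $C_i$ shows that $\E\chi_S\chi_{S'}=0$. Otherwise $S'\subseteq\bigcup C_i$, and this mean is again zero unless $S'=S$. The coefficient of $\chi_S$ in $y\mapsto\langle y,X\rangle^s$ is $(-2)^{-s}s!\prod_{e\in S}X_e$. Hence
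\[
\frac{(-2)^s}{s!}\,\chi_S(y)\,\langle y,X\rangle^s
\]
is an unbiased estimate of $\E\prod_{e\in S}X_e$ from a single probe. The average of $t$ independent estimates has variance at most $4\,\E(\sum_eX_e)^{2s}/t$.
\end{enumerate}

\section{An example}

Join the monitor to one other node by parallel links. The tours are the sets of even size.

With four links, let $\xi$ be uniform on $[-1,1]$, and compare the delay vectors $(1+\xi,\,1-\xi,\,1,\,1)$ and $(1,\,1,\,1+\xi,\,1-\xi)$. Every tour has $|a_1-a_2|=|a_3-a_4|$, so its delay has the same law in both cases. The monitor cannot even tell which links fluctuate.

With five links there are $15$ nonempty tours and $15$ second moments. Put $m_{ij}:=\E(X_i+X_j)^2$ and
\[
\theta_l:=\frac12\Bigl[\sum_{i<j,\ i,j\ne l}m_{ij}-\E\Bigl(\sum_{i\ne l}X_i\Bigr)^2\Bigr].
\]
These quantities are observable, and expanding the squares gives $\theta_l=\sum_{i\ne l}\E X_i^2$. Therefore, for any joint law with finite variances,
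\[
\E X_i^2=\frac14\sum_l\theta_l-\theta_i,
\qquad
\E X_iX_j=\frac12\bigl(m_{ij}-\E X_i^2-\E X_j^2\bigr).
\]
By Theorem~\ref{thm:alg}, every $5$-edge-connected network admits linear inversion formulas of this kind.

\begin{thebibliography}{99}

\bibitem{Cela} E.~\c{C}ela, B.~Klinz, S.~Lendl, G.~J. Woeginger, and L.~Wulf. A linear time algorithm for linearizing quadratic and higher-order shortest path problems. In \emph{Integer Programming and Combinatorial Optimization}, 2023.

\bibitem{Chen} A.~Chen, J.~Cao, and T.~Bu. Network tomography: identifiability and Fourier domain estimation. arXiv:0712.3618, 2007.

\bibitem{Frank} A.~Frank. On a theorem of Mader. \emph{Discrete Mathematics}, 101:49--57, 1992.

\bibitem{Ghita} D.~Ghita, K.~Argyraki, and P.~Thiran. Network tomography on correlated links. In \emph{ACM Internet Measurement Conference}, 2010.

\bibitem{GR12} A.~Gopalan and S.~Ramasubramanian. On identifying additive link metrics using linearly independent cycles and paths. \emph{IEEE/ACM Transactions on Networking}, 20(3):906--916, 2012.

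\bibitem{GR14} A.~Gopalan and S.~Ramasubramanian. On the maximum number of linearly independent cycles and paths in a network. \emph{IEEE/ACM Transactions on Networking}, 22(5):1373--1388, 2014.

\bibitem{Jaeger} F.~Jaeger. A note on sub-Eulerian graphs. \emph{Journal of Graph Theory}, 3(1):91--93, 1979.

\bibitem{Kaczmarz} S.~Kaczmarz. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. \emph{Bulletin International de l'Acad\'emie Polonaise des Sciences et des Lettres}, 35:355--357, 1937.

\bibitem{KP} P.~Knappe and M.~Pitz. Circuits through prescribed edges. arXiv:1810.09323, 2018.

\bibitem{Lai} H.-J. Lai. Eulerian subgraphs containing given edges. \emph{Discrete Mathematics}, 230:63--69, 2001.

\bibitem{LoPresti} F.~Lo~Presti, N.~Duffield, J.~Horowitz, and D.~Towsley. Multicast-based inference of network-internal delay distributions. \emph{IEEE/ACM Transactions on Networking}, 10(6):761--775, 2002.

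\bibitem{Ma} L.~Ma, T.~He, K.~K. Leung, A.~Swami, and D.~Towsley. Inferring link metrics from end-to-end path measurements: identifiability and monitor placement. \emph{IEEE/ACM Transactions on Networking}, 22(4):1351--1368, 2014.

\bibitem{MS} F.~J. MacWilliams and N.~J.~A. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{Mader} W.~Mader. A reduction method for edge-connectivity in graphs. \emph{Annals of Discrete Mathematics}, 3:145--164, 1978.

\bibitem{NW} C.~St.~J.~A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. \emph{Journal of the London Mathematical Society}, 36:445--450, 1961.

\bibitem{SSW} K.~T. Smith, D.~C. Solmon, and S.~L. Wagner. Practical and mathematical aspects of the problem of reconstructing objects from radiographs. \emph{Bulletin of the American Mathematical Society}, 83:1227--1270, 1977.

\bibitem{Thoppe} G.~Thoppe. Generalized network tomography. arXiv:1210.7911, 2012.

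\bibitem{TBM} G.~Thoppe, V.~Borkar, and D.~Manjunath. A stochastic Kaczmarz algorithm for network tomography. \emph{Automatica}, 50(3):910--914, 2014. arXiv:1212.3696.

\bibitem{Tutte} W.~T. Tutte. On the problem of decomposing a graph into $n$ connected factors. \emph{Journal of the London Mathematical Society}, 36:221--230, 1961.

\end{thebibliography}

\end{document}
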